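# Logarithmic smoothed complexity of discretization with guaranteed feasibility for smooth nonconvex semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretization algorithms solve nonconvex semi-infinite programs (SIPs) globally, but the number of discretization points can grow like a power of the inverse tolerance. It is shown that a small random perturbation removes this growth. The host sets are compact, the functions are continuous, and the constraint has a bounded, Lipschitz continuous gradient in the $n$ variables, with a constant $M$ that is uniform in the parameters. The right-hand side is replaced by a random affine function of magnitude $\sigma\le M$. A variant of the hybrid algorithm of Djelassi and Mitsos then returns a feasible, certified $\varepsilon$-optimal point of the perturbed problem, or proves it infeasible. The expected number of approximately solved finite subproblems is $O(\kappa^{(n-1)/2}\log(1/\varepsilon)+\kappa^{n/2}\log 2\kappa)$. Here $\kappa=M/\sigma$, the tolerance is relative to the range of the objective, and the constant depends only on $n$. No Slater point, reduction ansatz, or growth condition is assumed. For $n\ge2$ and $\kappa\ge 64$, the leading term is optimal among all methods that certify lower bounds by discretization. The same bound holds for the lower bounding procedure of Blankenship and Falk. A related bound holds for the restriction algorithm of Mitsos with exact subproblem solutions and fixed tie-breaking.

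**Keywords** SIP · Nonconvex · Feasible point method · Global optimization · Smoothed analysis

## 1 Introduction

In a semi-infinite program (SIP), finitely many variables must satisfy a constraint for every value of a parameter. We consider

$$
f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y, \tag{SIP}
$$

with compact sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$. Both the minimization over $x$ and the maximization of $g$ over $y$ may be nonconvex.

Blankenship and Falk [4] obtain lower bounds by replacing $\mathcal Y$ with a finite set, which is populated with maximally violated parameters. Mitsos [13] obtains feasible points by also restricting the right-hand side. Tsoukalas and Rustem [20] combine discretization with bisection on the objective value. Djelassi and Mitsos [6] join these two approaches through a subproblem that maximizes the restriction for a given objective target. Their purpose is to avoid a *dense population* of the discretization, which they exhibit on a benchmark problem. They prove finite termination and observe that the number of subproblems scales mildly in experiments. They also point out that this observation is not backed by a theoretical analysis [6, Sect. 6].

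The general bounds known to us are powers of the inverse tolerance. For Lipschitz constraints, Mutapcic and Boyd [14] bound the number of iterations by $O(\varepsilon^{-n_x})$, where $\varepsilon$ is a feasibility tolerance. Turan et al. [21] transfer such bounds to the objective value when the value function is Lipschitz, and also treat optimally chosen discretizations. Still [19] gives rates in terms of the mesh size. Convex structure halves the exponent, as in Dudley's theorem on polytope approximation [7] and Pirani's analysis of cutting planes for differences of convex functions [15]. Seidel and Küfer [16] obtain quadratic convergence with a modified subproblem. Their result is local and requires, among other conditions, the reduction ansatz and strong stability.

In the worst case a power of $1/\varepsilon$ is unavoidable, even for quadratic constraints (Sect. 6). We therefore use smoothed analysis in the sense of Spielman and Teng [17]: the instance is arbitrary, but is subjected to a small random perturbation. This viewpoint has recently been applied to gradient and Newton-type methods [5]. That almost every linear perturbation of a sufficiently smooth finite program is nondegenerate goes back to Spingarn and Rockafellar [18]. Such genericity statements do not by themselves bound an expected running time. Our model, with an arbitrary objective and a random constraint, resembles that of Beier and Vöcking [3] for binary programs.

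Here, the zero right-hand side in (SIP) is replaced by a random affine function of magnitude $\sigma$. Suppose that $\mathcal X$ is scaled into the unit ball and that $M\geq\sigma$ controls the norm and the Lipschitz constant of $\nabla_x g$, as made precise in Remark 1. Let $q$ be the number of intervals of length $\varepsilon$ in a given enclosure of the range of $f$. We show that a variant of the algorithm in [6] solves the perturbed problem, with guaranteed feasibility, in an expected number of at most

$$
C(n_x)\Big[(M/\sigma)^{(n_x-1)/2}\log (2q)+(M/\sigma)^{n_x/2}\log(2M/\sigma)\Big]
$$

iterations (Theorem 2). The bound does not involve $n_y$, and only continuity is required of $f$ and of the dependence on $y$. For $n_x\ge2$ and $M/\sigma\ge64$, its leading term is the best possible for any discretization, however it is chosen (Theorem 5). A companion bound, also sharp, covers problems in which the parameters act on $x$ only through a few quantities. Throughout, subproblems are counted, and the cost of solving them is not.

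The main tool is Theorem 1, which is independent of the algorithm. It bounds the expected number of points added at each order of magnitude of the constraint violation, uniformly over all orders of magnitude. It also yields bounds for the procedures in [4] and [13] (Theorems 3 and 4). The proof uses Macbeath regions [11] and their packing and covering properties [1, 2, 8]. The new ingredient is Lemma 4, which counts the regions that are relevant for a random right-hand side under an arbitrary objective.

Section 2 fixes notation and assumptions. Section 3 bounds the population of the discretization, and Sect. 4 applies the bound to algorithms. Generalizations follow in Sect. 5, lower bounds in Sect. 6, and conclusions in Sect. 7.

## 2 Definitions and assumptions

### 2.1 Definitions

Let $\mathcal B$ be the closed Euclidean unit ball in $\mathbb R^n$, $n\ge1$, and let $\varphi:\mathcal X\to\mathcal B$ be continuous. The principal case is $n=n_x$ and $\varphi(x)=x$. An affine function $\ell(z)=a\cdot z+b$ is identified with $(a,b)\in\mathbb R^{n+1}$, and $a$ is called its slope.

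**Definition 1** (*Perturbed problem*) For $\sigma>0$, let $\ell$ be uniformly distributed on $\Lambda_\sigma=\sigma\mathcal B\times[-\sigma,\sigma]$. The perturbed problem is (SIP) with $g$ replaced by

$$g_\ell(x,y)=g(x,y)-\ell(\varphi(x)).$$

Its optimal value is $f_\ell^*$, with $f^*_\ell=\infty$ if it is infeasible. Its lower-level program is

$$g_\ell^*(x)=\max_{y\in\mathcal Y}g_\ell(x,y). \tag{LLP}$$

We write $g^*$ for the case $\ell=0$. A point $x\in\mathcal X$ is *SIP-feasible* if $g_\ell^*(x)\le0$. It is *$\varepsilon$-optimal* if, in addition, $f(x)\le f^*_\ell+\varepsilon$.

**Definition 2** (*Approximate solution*, following [6]) A feasible nonlinear program (NLP) is solved to tolerance $\tau$ if a feasible point is returned together with a valid bound on the optimal value that differs from the objective value of the point by at most $\tau$. For (LLP) at $\bar x$, this gives $\bar y$ and $g^+$ with

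$$g_\ell(\bar x,\bar y)\le g_\ell^*(\bar x)\le g^+\le g_\ell(\bar x,\bar y)+\tau .$$

**Definition 3** (*Objective grid*) Fix $\varepsilon>0$ and numbers $f^L,f^U$ with $f^L<f\le f^U$ on $\mathcal X$. Put

$$q=\lceil (f^U-f^L)/\varepsilon\rceil,\qquad t_i=f^L+i\varepsilon,\qquad \mathcal X_i=\{x\in\mathcal X: f(x)\le t_i\}.$$

Thus $\mathcal X_0=\emptyset$ and $\mathcal X_q=\mathcal X$. In the *grid preorder*, $x'\preceq x$ means that every $\mathcal X_i$ containing $x$ contains $x'$. This total preorder has at most $q$ equivalence classes.

Solvers may return any admissible output. To say that the expectation of a count is at most some number means that the count is bounded, for all such outputs, by a Borel function of $\ell$ whose expectation is at most that number. The letter $C$ denotes constants that depend only on $n$.

### 2.2 Assumptions

**Assumption 1** (*Host sets and functions*) The sets $\mathcal X$ and $\mathcal Y$ are nonempty and compact, and $f$ and $g$ are continuous.

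**Assumption 2** (*Convex coupling*) There is $M\ge\sigma$ such that

$$g(x,y)=g_0(x)+h(\varphi(x),y),$$

where $g_0$ is continuous and each $h(\cdot,y)$ is convex and $M$-Lipschitz on $\mathbb R^n$. We put $\kappa=M/\sigma\ge1$.

Assumptions 1 and 2 are in force throughout Sects. 3–5. The next assumption is optional and gives a smaller leading term.

**Assumption 3** (*Difference of convex functions*) We have

$$g(x,y)=h_1(\varphi(x),y)-h_2(\varphi(x)),$$

where $h_2$ and each $h_1(\cdot,y)$ are convex and $(M/2)$-Lipschitz on $\mathbb R^n$. In this case Assumption 2 is used with $h=h_1+h_2$ and $g_0=-2h_2\circ\varphi$.

**Assumption 4** (*NLP solver*, as in [6]) Infeasible subproblems are recognized as such, and feasible ones can be solved to any positive tolerance.

*Remark 1* Smooth nonconvex constraints satisfy Assumption 3. Scale $\mathcal X$ into $\mathcal B$ and let $\varphi(x)=x$. Suppose that on $\operatorname{conv}\mathcal X$ the gradients $\nabla_xg(\cdot,y)$ are bounded by $L_1$ and are $L_2$-Lipschitz. Take $h_2(x)=L_2|x|^2/2$, $h_1=g+h_2$, and $M=\max\{2(L_1+L_2),\sigma\}$. These functions are convex and $(M/2)$-Lipschitz on $\operatorname{conv}\mathcal X$. Infimal convolution with $(M/2)|\cdot|$ extends them to $\mathbb R^n$.

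Assumption 2 alone permits an arbitrary continuous term $g_0$, and $n$ may be much smaller than $n_x$.

The bounds below are stated in terms of

$$
K(t)=\begin{cases}\kappa^{n/2}\log(2t)&\text{under Assumption 2,}\\[2pt]
\kappa^{(n-1)/2}\log(2t)+\kappa^{n/2}\log(2\kappa)&\text{under Assumption 3,}\end{cases}
\qquad t\ge1 .
$$

Under Assumption 3, either expression may be used.

## 3 Population of the discretization

Section 3.1 isolates a property shared by the steps of several algorithms. Section 3.2 gives a deterministic packing bound. In Sect. 3.3, $\mathcal B$ is covered by cells, each of which can host only a limited number of steps of a given size. Section 3.4 shows that few cells are visited on average and concludes with Theorem 1.

### 3.1 Review of subproblems and regular steps

Let $\mathcal Y^D\subset\mathcal Y$ be finite. The lower bounding problem [4], the upper bounding problem with restriction $\varepsilon^g>0$ [13], and the restriction problem with target $t$ [6] are

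$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_\ell(x,y)\le0\quad\forall y\in\mathcal Y^D,\tag{LBD}$$

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_\ell(x,y)\le-\varepsilon^g\quad\forall y\in\mathcal Y^D,\tag{UBD}$$

$$\eta^*=\max_{x\in\mathcal X,\ \eta\in\mathbb R}\eta\quad\text{s.t.}\quad f(x)\le t,\quad g_\ell(x,y)\le-\eta\quad\forall y\in\mathcal Y^D.\tag{RES}$$

A *step* $(\bar x,\bar y)$ adds an approximate solution $\bar y$ of (LLP) at $\bar x$ to $\mathcal Y^D$. Points are never removed. For the rest of this section, fix a total preorder $\preceq$ on $\mathcal X$ that does not depend on $\ell$ and has at most $\bar q\le\infty$ equivalence classes.

**Definition 4** (*Critical point*) A point $x\in\mathcal X$ is *$\delta$-critical* for $\ell$ if

$$g_\ell^*(x)<\delta\qquad\text{and}\qquad\inf_{x'\preceq x}g^*_\ell(x')>-\delta .$$

Thus $x$ is nearly feasible, and no point that is ranked at least as well is feasible with a large margin.

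**Definition 5** (*Regular step*) A step $(\bar x,\bar y)$ is *regular of size $v>0$* if

1. $g(\bar x,\bar y)-g(\bar x,y)\ge v$ for all $y$ already in $\mathcal Y^D$;
2. $g^*(\bar x)-g(\bar x,\bar y)\le\min\{v/4,M\}$;
3. $\bar x$ is $2v$-critical for $\ell$.

Its *scale* is the number $\delta\in\{2^m\sigma:m\in\mathbb Z\}$ with $\delta/4\le v<\delta/2$.

At a regular step of scale $\delta$, the point $\bar x$ is $\delta$-critical. The second condition is a relative accuracy requirement. Harwood et al. [10] show that lower bounds can fail to converge if $\bar y$ is merely required to be a violated parameter.

### 3.2 A packing bound

Number the regular steps $(x^k,y^k)$ in the order of their occurrence, and let $v_k$ be their sizes. Put $z_k=\varphi(x^k)$, and choose a subgradient $p_k$ of $h(\cdot,y^k)$ at $z_k$. Then $|p_k|\le M$. For $i<k$, adding the two subgradient inequalities gives

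$$
\begin{aligned}
(p_k-p_i)\cdot(z_k-z_i)&\ge\big[g(x^k,y^k)-g(x^k,y^i)\big]+\big[g(x^i,y^i)-g(x^i,y^k)\big]\\
&\ge v_k-\min\{v_i/4,M\}.
\end{aligned}\tag{1}
$$

In particular, two distinct steps of the same scale $\delta$ satisfy

$$(p_k-p_i)\cdot(z_k-z_i)\ge\delta/8.\tag{2}$$

The following lemma is an affine-invariant form of the packing argument in [7]. It uses Minty's parametrization of a monotone relation [12].

**Lemma 1** *Let $z_1,\dots,z_m\in\mathbb R^n$ lie in an affine subspace of dimension $d$, let $p_1,\dots,p_m\in\mathbb R^n$, and let $\alpha,\beta>0$. Suppose that*

$$|(p_i-p_1)\cdot(z_k-z_1)|\le\alpha\quad\forall i,k,\qquad (p_i-p_k)\cdot(z_i-z_k)\ge\beta\quad\forall i\ne k .$$

*Then $m\le(1+2\sqrt{d\alpha/\beta})^d$.*

*Proof* We may assume that $m\ge2$, that $z_1=p_1=0$, and that the $z_k$ span a space of dimension $d\ge1$. Among the $z_k$, choose a basis $e_1,\dots,e_d$ that spans a parallelepiped of maximal volume. By Cramer's rule, the coordinate vector $\xi_k$ of $z_k$ in this basis lies in $[-1,1]^d$. The vector $\pi_k=(p_k\cdot e_r/\alpha)_{r\le d}$ also lies in $[-1,1]^d$. For $i\ne k$,

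$$|(\xi_i+\pi_i)-(\xi_k+\pi_k)|^2\ge4(\pi_i-\pi_k)\cdot(\xi_i-\xi_k)\ge4\beta/\alpha .$$

Divide each side of $[-2,2]^d$ into $\lfloor2\sqrt{d\alpha/\beta}\rfloor+1$ equal parts. Each resulting cube has diameter less than $2\sqrt{\beta/\alpha}$, so it contains $\xi_k+\pi_k$ for at most one $k$. □

### 3.3 Cells

Fix a scale $\delta\le\sigma$ and put $c=2(n+2)$. The function

$$F(z)=\kappa^{-1}\sup_{y\in\mathcal Y}h(z,y)$$

is finite, convex, and $\sigma$-Lipschitz on $\mathbb R^n$. Let $\mathcal M$ be the set of affine functions $S$ with $S\le F$ on $\mathbb R^n$. Their slopes have norm at most $\sigma$.

We use the Minkowski–Radon theorem (see [9]): if a compact convex set $\mathcal Q$ has dimension $d\ge1$ and centroid $T$, then $T+(T-S)/d\in\mathcal Q$ for every $S\in\mathcal Q$.

The next lemma is a functional form of the classical covering by Macbeath regions. Its objects do not depend on $\ell$ and are never computed.

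**Lemma 2** *There are finitely many nonempty sets $\mathcal Z_j$ with union $\mathcal B$, called cells, and functions $T_j\in\mathcal M$ with the following properties. Write*

$$E_j=F-T_j,\qquad\mathcal W_j=\{U\text{ affine}:|U|\le E_j\text{ on }\mathcal B\}.$$

*(a) $E_j\le2\delta$ on $\mathcal Z_j$, and $\delta/(n+2)\le E_j\le5\sigma$ on $\mathcal B$.*

*(b) If $S\in\mathcal M$, $\lambda\ge1$, and $(F-S)(z)\le\lambda\delta$ for some $z\in\mathcal Z_j$, then $F-S\le c\lambda E_j$ on $\mathcal B$.*

*(c) The sets $T_j+\frac13\mathcal W_j$ are pairwise disjoint.*

*Proof* For $z\in\mathcal B$, let $\mathcal Q_z=\{S\in\mathcal M:(F-S)(z)\le\delta\}$. This set is compact and convex, and it contains a function $S_0$ with $S_0(z)=F(z)$. Let $T_z$ be its centroid within its affine hull, and put $E_z=F-T_z$. Then $E_z(z)\le\delta$. For $S\in\mathcal Q_z$, the Minkowski–Radon theorem gives $T_z+(T_z-S)/(n+1)\le F$. This is equivalent to $F-S\le(n+2)E_z$.

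Now let $S\in\mathcal M$ satisfy $(F-S)(z)\le\lambda\delta$ with $\lambda\ge1$. Then $S'=\lambda^{-1}S+(1-\lambda^{-1})S_0$ belongs to $\mathcal Q_z$, and $F-S'\ge\lambda^{-1}(F-S)$. Hence

$$F-S\le(n+2)\lambda E_z.\tag{3}$$

Taking $S=S_0-\delta$ gives $E_z\ge\delta/(n+2)$. Since $E_z$ is $2\sigma$-Lipschitz, we also have $E_z\le\delta+4\sigma\le5\sigma$ on $\mathcal B$.

Define $\mathcal W_z$ from $E_z$ as in the statement. Call $z$ and $z'$ *close* if $E_z\le2E_{z'}$ and $E_{z'}\le2E_z$ on $\mathcal B$. Suppose that $S$ lies in both $T_z+\frac13\mathcal W_z$ and $T_{z'}+\frac13\mathcal W_{z'}$. Then $\frac23E_z\le F-S\le\frac43E_{z'}$ on $\mathcal B$, and likewise with $z$ and $z'$ exchanged. Thus $z$ and $z'$ are close.

The sets $T_z+\frac13\mathcal W_z$ lie in a common bounded set, and their volumes have a positive lower bound. There is therefore a finite maximal family of points $\zeta_j\in\mathcal B$, no two of which are close. Put $T_j=T_{\zeta_j}$, and let $\mathcal Z_j$ consist of the points of $\mathcal B$ that are close to $\zeta_j$. These sets cover $\mathcal B$ by maximality, and (c) holds by the preceding paragraph. For $z\in\mathcal Z_j$ we have $E_j(z)\le2E_z(z)\le2\delta$, which completes (a). Finally, (b) follows from (3) and $E_z\le2E_j$. □

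**Lemma 3** *For every $\ell$ and every $j$, at most $C\kappa^{n/2}$ regular steps of scale $\delta$ have $z_k\in\mathcal Z_j$.*

*Proof* Consider only these steps, renumbered from 1, and put

$$S_k(z)=\kappa^{-1}\big[h(z_k,y^k)+p_k\cdot(z-z_k)\big].$$

Then $S_k\in\mathcal M$, and $(F-S_k)(z_k)\le\delta$ by the second condition of Definition 5. Lemma 2(b) gives $0\le F-S_k\le cE_j$ on $\mathcal B$. Therefore

$$|S_i-S_k|\le cE_j\quad\text{on }\mathcal B.\tag{4}$$

By Lemma 2(a), $|S_i-S_1|\le2c\delta$ on $\mathcal Z_j$. Evaluating at $z_k$ and $z_1$ yields

$$|(p_i-p_1)\cdot(z_k-z_1)|\le4c\kappa\delta.\tag{5}$$

The claim follows from Lemma 1, (2), and (5). □

### 3.4 Expected number of regular steps

Let $\mathcal A_j$ be the set of $\ell\in\Lambda_\sigma$ for which some $\delta$-critical point $x$ has $\varphi(x)\in\mathcal Z_j$. For fixed $x$, both quantities in Definition 4 are Lipschitz in $\ell$. Hence $\mathcal A_j$ is relatively open. Write $V_j=\operatorname{vol}\mathcal W_j$.

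The number of cells can grow like $\delta^{-n/2}$. The next lemma shows that the expected number of cells containing a critical point stays bounded. The idea is to translate each $\mathcal A_j$ by $T_j$. The translates can overlap heavily only if the volumes $V_j$ decrease geometrically, and these volumes can recover only slowly.

**Lemma 4** *It holds that $\sum_j\mathbb P(\ell\in\mathcal A_j)\le C\min\{1,\sqrt{\bar q\delta/\sigma}\}$.*

*Proof* For an affine function $u$, let $m(u)$ be the number of $j$ with $u-T_j\in\mathcal A_j$. By translation invariance, $\sum_j\operatorname{vol}\mathcal A_j=\int m(u)\,du$. By Lemma 2(a), $m(a,b)$ vanishes unless $|a|\le2\sigma$ and $F(0)-6\sigma\le b\le F(0)+\sigma$. Thus

$$\sum_j\operatorname{vol}\mathcal A_j=\int_{|a|\le2\sigma}\int_0^{4\delta}N(a,b)\,db\,da,\qquad N(a,b)=\sum_{s\in\mathbb Z}m(a,b-4\delta s).\tag{6}$$

Put $R=3\sigma/\delta$. We show that, for all $(a,b)$,

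$$N(a,b)\le C\sqrt{R\min\{\bar q,R\}}.\tag{7}$$

The lemma then follows from (6) upon division by $\operatorname{vol}\Lambda_\sigma=2\sigma^{n+1}\operatorname{vol}\mathcal B$.

*Ordering.* Fix $(a,b)$ with $N=N(a,b)\ge1$, and write $u_s=(a,b-4\delta s)$. There are $N$ pairs $(s,j)$ with $u_s-T_j\in\mathcal A_j$. Their values of $s$ lie in a range of at most $R$ consecutive integers. For each pair, choose a critical point that witnesses the membership. Enumerate the pairs as $(s_i,j_i)$ so that the witnesses satisfy $\tilde x_1\preceq\dots\preceq\tilde x_N$. Put $\ell_i=u_{s_i}-T_{j_i}$ and $\tilde z_i=\varphi(\tilde x_i)\in\mathcal Z_{j_i}$.

Whenever $\tilde x_k\preceq\tilde x_i$, criticality gives $g^*_{\ell_k}(\tilde x_k)<\delta$ and $g^*_{\ell_i}(\tilde x_k)>-\delta$. Subtraction yields $(\ell_i-\ell_k)(\tilde z_k)<2\delta$. Moreover,

$$\ell_i-\ell_k=E_{j_i}-E_{j_k}-4\delta(s_i-s_k),\qquad E_{j_k}(\tilde z_k)\le2\delta .$$

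It follows that

$$0\le E_{j_i}(\tilde z_k)<4\delta(s_i-s_k+1).$$

Hence $s_i\ge s_k$. The sequence $(s_i)$ is therefore nondecreasing, and equivalent witnesses have the same $s$. The indices split into $\nu\le\min\{\bar q,R\}$ consecutive blocks on which $s_i$ is constant. Lemma 2(b), applied with $S=T_{j_i}$, also gives

$$E_{j_i}\le4c(s_i-s_k+1)E_{j_k}\quad\text{on }\mathcal B,\qquad k\le i.\tag{8}$$

*Decrease within a block.* The cells $j_i$ within one block are distinct. For $k\le i$ in the block, (8) implies $|T_{j_i}-T_{j_k}|=|E_{j_k}-E_{j_i}|\le4cE_{j_k}$ on $\mathcal B$, as well as $\mathcal W_{j_i}\subseteq4c\mathcal W_{j_k}$. Consequently,

$$T_{j_i}+\tfrac13\mathcal W_{j_i}\subseteq T_{j_k}+6c\,\mathcal W_{j_k}.$$

Let $\Sigma_k$ be the sum of $V_{j_i}$ over the indices $i\ge k$ of the block. Lemma 2(c) gives $\Sigma_k\le DV_{j_k}$ with $D=(18c)^{n+1}$. Hence $\Sigma_{k+1}=\Sigma_k-V_{j_k}\le(1-1/D)\Sigma_k$. In a block with $r$ members, the last volume is therefore at most $D(1-1/D)^{r-1}$ times the first. Across the block, $\log V_{j_i}$ increases by at most $\log D-(r-1)/D$.

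*Increase between blocks.* Suppose that $s$ increases by $\Delta\ge1$ from one block to the next. By (8), $\log V_{j_i}$ increases by at most $(n+1)\log(8c\Delta)$ at this transition. The increments $\Delta$ sum to at most $R$.

*Balance.* By Lemma 2(a), any two values of $\log V_j$ differ by at most $(n+1)\log(5(n+2)\sigma/\delta)$. Adding the changes over all blocks and transitions gives

$$\frac{N-\nu}{D}\le\nu\log D+(n+1)\sum_{\Delta}\log(8c\Delta)+(n+1)\log\frac{5(n+2)\sigma}{\delta}.$$

The Cauchy–Schwarz inequality yields $\sum\log\Delta\le\sum\sqrt\Delta\le\sqrt{\nu R}$. Also $\nu\le\sqrt{\nu R}$, and the last term is at most $C\sqrt R$. Thus $N\le C\sqrt{\nu R}$, which proves (7). □

Under Assumption 3, the critical points in a cell usually lie close to a hyperplane. This saves one dimension in Lemma 3.

**Lemma 5** *Under Assumption 3, there are Borel sets $\mathcal A_j'\subseteq\mathcal A_j$ with*

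$$\sum_j\mathbb P(\ell\in\mathcal A_j')\le C\kappa^{2n+2}\delta/\sigma$$

*such that, for $\ell\in\Lambda_\sigma\setminus\mathcal A'_j$, at most $C\kappa^{(n-1)/2}$ regular steps of scale $\delta$ have $z_k\in\mathcal Z_j$.*

*Proof* Put $H_1=\sup_yh_1(\cdot,y)$, so that $\kappa F=H_1+h_2$ and $g^*=(H_1-h_2)\circ\varphi$. Fix $j$ and $\zeta\in\mathcal Z_j$. Let $U_1$ and $U_2$ be affine minorants of $H_1$ and $h_2$ that are exact at $\zeta$. Apply Lemma 2(a),(b) to $(U_1+U_2)/\kappa$. On $\mathcal Z_j$, the nonnegative functions $H_1-U_1$ and $h_2-U_2$ then have sum at most $2c\kappa\delta$.

A $\delta$-critical point satisfies $|g^*_\ell(x)|<\delta$. If in addition $z=\varphi(x)\in\mathcal Z_j$, it follows that

$$|(U_1-U_2-\ell)(z)|\le3c\kappa\delta.\tag{9}$$

Let $\overline{\mathcal W}_j\subset\mathbb R^n$ be the set of slopes of the members of $\mathcal W_j$. It is the unit ball of a norm $\|\cdot\|_j$. By Lemma 2(a),

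$$|p\cdot(z-z')|\le4\delta\|p\|_j\qquad\forall p\in\mathbb R^n,\ z,z'\in\mathcal Z_j.\tag{10}$$

Let $d$ be the slope of $U_1-U_2-\ell$. It equals a fixed vector minus $a$. Put $\Gamma=96c^2\kappa^2$ and $\mathcal A'_j=\{\ell\in\mathcal A_j:\|d\|_j<\Gamma\}$.

*Number of steps.* If $\ell\notin\mathcal A_j$, there are no steps to count. Let $\ell\in\mathcal A_j\setminus\mathcal A_j'$. Choose $e\in\mathbb R^n$ with $d\cdot e=\|d\|_j$ and $|p\cdot e|\le\|p\|_j$ for all $p$. The points

$$z_k'=z_k-\frac{d\cdot z_k}{\|d\|_j}\,e$$

lie in the hyperplane $d^\perp$. For the steps in the cell, (4) gives $\|p_i-p_k\|_j\le c\kappa$, and (9) gives $|d\cdot(z_i-z_k)|\le6c\kappa\delta$. Replacing every $z_k$ by $z'_k$ therefore changes the products in (2) and (5) by at most $6c^2\kappa^2\delta/\Gamma=\delta/16$. Lemma 1 in dimension $n-1$ gives the asserted count.

*Probability.* For $\ell\in\mathcal A'_j$, (9) and (10) give $|(U_1-U_2-\ell)(\zeta)|\le5\Gamma\delta$. For fixed $a$, this confines $b$ to an interval of length $10\Gamma\delta$. Hence

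$$\operatorname{vol}\mathcal A_j'\le10\,\Gamma^{n+1}\delta\operatorname{vol}\overline{\mathcal W}_j.$$

The set $\mathcal W_j$ contains $U/2+t$ for all $U\in\mathcal W_j$ and all constants $|t|\le\delta/c$. Thus $\delta\operatorname{vol}\overline{\mathcal W}_j\le CV_j$.

Every $S\in T_j+\frac13\mathcal W_j$ has a slope of norm at most $3\sigma$ and satisfies $0\le\min_{\mathcal B}(F-S)\le3\delta$. The affine functions with these two properties form a set of volume $3\delta\operatorname{vol}(3\sigma\mathcal B)$. By Lemma 2(c), $\sum_jV_j\le C\delta\sigma^n$. Summing over $j$ and dividing by $\operatorname{vol}\Lambda_\sigma$ completes the proof. □

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $0\le\gamma\le\sigma$. Let $\preceq$ be a total preorder on $\mathcal X$ that is independent of $\ell$ and has at most $\bar q$ classes. There is a Borel function $N_\gamma(\ell)$ with*

$$\mathbb E\,N_\gamma\le C\,K\big(\min\{\bar q,\sigma/\gamma\}\big)$$

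*such that every procedure that never removes discretization points makes at most $N_\gamma(\ell)$ regular steps of size at least $\gamma$. Here $\sigma/0=\infty$.*

*Proof* The left-hand side of (1) is at most $4M$. Every regular step after the first therefore has size at most $5M$ and scale at most $20M$. For $\sigma<\delta\le20M$, Lemma 1 with $\alpha=4M$ and $\beta=\delta/8$ allows at most $C(M/\delta)^{n/2}$ steps of scale $\delta$. These scales and the first step contribute at most $C\kappa^{n/2}$ in total.

The remaining steps have scales $\delta=2^{-m}\sigma>2\gamma$ with $m\ge0$. By Lemma 3, the number of steps of such a scale is at most $C\kappa^{n/2}\sum_j\mathbf 1_{\mathcal A_j}(\ell)$. Let $N_\gamma$ be the sum of all these bounds. The estimate under Assumption 2 follows from Lemma 4 and

$$\sum_{m\ge0:\ 2^{-m}\sigma>2\gamma}\min\{1,\sqrt{\bar q2^{-m}}\}\le C\log\big(2\min\{\bar q,\sigma/\gamma\}\big).$$

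Under Assumption 3, bound the number of steps of scale $\delta\le\sigma$ instead by

$$C\kappa^{(n-1)/2}\sum_j\mathbf 1_{\mathcal A_j}(\ell)+C\kappa^{n/2}\sum_j\mathbf 1_{\mathcal A'_j}(\ell).$$

The first term is summed over the scales as before. By Lemmas 4 and 5, the expectations of the second term sum to at most

$$C\kappa^{n/2}\sum_{m\ge0}\min\{1,\kappa^{2n+2}2^{-m}\}\le C\kappa^{n/2}\log(2\kappa).\qquad\square$$

## 4 Algorithms

### 4.1 Algorithm statement

Algorithm 1 uses the bisection of [20], together with the subproblem (RES) and the idea of tolerance refinement from [6]. It differs from the hybrid algorithm in two respects. The targets lie on a fixed grid, and a single test decides between population and refinement. No fallback to (LBD) or (UBD) is needed.

An approximate solution of (RES) consists of a feasible pair $(\bar x,\bar\eta)$ and a bound $\eta^+$ with $\bar\eta\le\eta^*\le\eta^+\le\bar\eta+\tau$.

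**Algorithm 1** The inputs are the objective grid, a nonempty finite set $\mathcal Y^D\subset\mathcal Y$, and an initial tolerance $\tau^0\in(0,M]$, for example $\tau^0=\sigma$.

1. Set $i^L\leftarrow0$, $i^U\leftarrow q+1$, and $\tau\leftarrow\tau^0$.
2. If $i^U-i^L=1$, go to Line 9.
3. Set $i\leftarrow\lfloor(i^L+i^U)/2\rfloor$. Solve (RES) with target $t_i$ to tolerance $\tau$.
4. If (RES) is infeasible or $\eta^+<0$, set $i^L\leftarrow i$ and go to Line 2.
5. Solve (LLP) at $\bar x$ to tolerance $\tau$. Set $v\leftarrow g_\ell(\bar x,\bar y)+\bar\eta$.
6. If $g^+\le0$, set $i^U\leftarrow i$, $x^*\leftarrow\bar x$, and go to Line 2.
7. If $v\ge4\tau$, set $\mathcal Y^D\leftarrow\mathcal Y^D\cup\{\bar y\}$ and go to Line 2.
8. Set $\tau\leftarrow\tau/2$ and go to Line 2.
9. If $i^U=q+1$, report infeasibility. Otherwise return $x^*$ and the lower bound $t_{i^L}$.

### 4.2 Finite termination and complexity

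Put

$$\psi_i(\ell)=\min_{x\in\mathcal X_i}g^*_\ell(x),\qquad\mu(\ell)=\min_{1\le i\le q}|\psi_i(\ell)|,$$

where $\psi_i=\infty$ if $\mathcal X_i$ is empty. Since $\psi_i(a,b)=\psi_i(a,0)-b$, conditioning on $a$ gives

$$\mathbb P(\mu\le\gamma)\le q\gamma/\sigma\qquad\forall\gamma\ge0.\tag{11}$$

**Theorem 2** *Under Assumptions 1, 2, and 4, Algorithm 1 terminates with probability one. It either correctly reports that the perturbed problem is infeasible, or returns an SIP-feasible point $x^*$ with*

$$t_{i^L}<f_\ell^*\le f(x^*)\le t_{i^L}+\varepsilon .$$

*The expected numbers of solved NLPs and of added discretization points are at most $C\,K(q)$. For every $\omega\in(0,1)$, with probability at least $1-\omega$, the tolerance $\tau$ never falls below $\min\{\tau^0,\omega\sigma/(12q)\}$.*

*Proof* If (RES) is feasible, then $\psi_i\ge-\eta^*$. If it is infeasible, then $\mathcal X_i$ is empty. Line 4 therefore maintains the property that $\mathcal X_{i^L}$ contains no SIP-feasible point. Line 6 stores an SIP-feasible point of $\mathcal X_{i^U}$. This proves that the output is correct. These two lines update a bound at most $\lceil\log_2(q+1)\rceil$ times.

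Suppose that Line 7 is reached. Then $\eta^+\ge0$ and $g^+>0$, so $\bar\eta\ge-\tau$ and $g_\ell(\bar x,\bar y)>-\tau$. By the definition of $v$, we obtain $\eta^*\le\bar\eta+\tau<v+2\tau$ and $g^*_\ell(\bar x)\le g_\ell(\bar x,\bar y)+\tau\le v+2\tau$. Hence

$$-(v+2\tau)<\psi_i\le g^*_\ell(\bar x)\le v+2\tau.\tag{12}$$

If $v\ge4\tau$, the step is regular of size $v$ for the grid preorder. The first condition of Definition 5 holds because $g_\ell(\bar x,y)\le-\bar\eta$ on $\mathcal Y^D$. The second holds because $\tau\le\min\{v/4,M\}$. The third follows from (12), since $v+2\tau<2v$ and every $x'\preceq\bar x$ lies in $\mathcal X_i$. By Theorem 1 with $\bar q=q$ and $\gamma=0$, the expected number of these steps is at most $CK(q)$.

If $v<4\tau$, then (12) gives $\mu<6\tau$. The tolerance $2^{-m}\tau^0$ can thus be halved only if $\mu<6\cdot2^{-m}\tau^0$. By (11), the expected number of halvings is at most

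$$\sum_{m\ge0}\min\{1,6q\kappa2^{-m}\}\le\log_2(6q\kappa)+3\le CK(q).$$

Each iteration solves at most two NLPs and ends with a bound update, a step, or a halving. This proves the bound on the expectation, and with it almost sure termination. Finally, $\tau\ge\min\{\tau^0,\mu/12\}$ at all times, so (11) gives the last assertion. □

*Remark 2* The last assertion gives, in the perturbed setting, an a priori estimate of the required NLP tolerance; compare Remarks 4 and 5 in [6]. For smooth problems in one variable, such as the dense population problem of [6], the coefficient of $\log(2q)$ in Theorem 2 is an absolute constant. The steepness of the constraint affects only a term that is independent of $\varepsilon$.

*Remark 3* The perturbation can be made a restriction. If Algorithm 1 is applied to $g+2\sigma$, the effective right-hand side lies in $[-4\sigma,0]$. Any returned point is then feasible in the original (SIP). Its objective value exceeds that of any point with $g^*\le-4\sigma$ by at most $\varepsilon$. The returned lower bound refers to the perturbed problem.

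### 4.3 Existing bounding procedures

For lower bounding, it does not matter how the iterates are found. They may come from global, local, or stochastic solvers.

**Theorem 3** *Let Assumptions 1 and 2 hold. Consider a procedure that repeatedly selects a point $\bar x$ feasible in (LBD). Whenever $\bar x$ is SIP-infeasible, suppose that it adds a point $\bar y$ with*

$$g^*_\ell(\bar x)-g_\ell(\bar x,\bar y)\le\min\{g_\ell(\bar x,\bar y)/4,\,M\}.$$

*(a) The expected number of iterates with $f(\bar x)\le f^*_\ell-\varepsilon$ is at most $CK(q)$. In particular, suppose that (LBD) is solved to tolerance $\varepsilon^{LBD}$. Then the expected number of iterations until infeasibility is detected, or a lower bound above $f^*_\ell-\varepsilon-\varepsilon^{LBD}$ is obtained, is at most $CK(q)$.*

*(b) Suppose that (LBD) is solved exactly, with value $f^k$ in iteration $k$, and that the procedure stops when (LBD) is infeasible or $\bar x$ is SIP-feasible. For Lebesgue-almost every $\ell\in\mathbb R^{n+1}$, it either stops finitely or satisfies*

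$$0\le f^*_\ell-f^k\le\exp\big(-k/(\log k)^2\big)\quad\text{for all sufficiently large }k.$$

*Proof* (a) Let $f(\bar x)\le f^*_\ell-\varepsilon$, and let $i$ be minimal with $\bar x\in\mathcal X_i$. Then $t_i<f(\bar x)+\varepsilon\le f^*_\ell$, so $g^*_\ell>0$ on $\mathcal X_i$. With $v=g_\ell(\bar x,\bar y)$, we have $0<g^*_\ell(\bar x)\le5v/4$ and $g_\ell(\bar x,\cdot)\le0$ on $\mathcal Y^D$. The step is therefore regular of size $v$ for the grid preorder, and Theorem 1 applies with $\gamma=0$. An approximate solution of (LBD) with $f(\bar x)>f^*_\ell-\varepsilon$ provides the stated lower bound.

(b) First let $\ell$ be uniform on $\Lambda_\sigma$. If the perturbed problem is infeasible, every iterate is counted in (a). The procedure therefore stops for almost every such $\ell$.

For the feasible case, apply (a) with $\varepsilon_m=\exp(-2^m)$. The corresponding counts have expectation $O(2^m)$. By Markov's inequality and the Borel–Cantelli lemma, they are almost surely smaller than $k_m=m^{3/2}2^m$ for all large $m$. Since $f^k$ is nondecreasing, $f^*_\ell-f^k<\varepsilon_m$ for $k\ge k_m$. If $k_m\le k<k_{m+1}$ and $m$ is large, then $k/(\log k)^2\le2^m$. This proves the claim on $\Lambda_\sigma$. To finish, let $\sigma$ run through the positive integers, enlarging $M$ where necessary. □

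Next consider the upper bounding procedure of [13], which is also part of the hybrid algorithm [6]. It solves (UBD) and adds a lower-level solution if $\bar x$ is SIP-infeasible. If (UBD) is infeasible or $\bar x$ is SIP-feasible, it reduces $\varepsilon^g$.

Each iteration of the algorithm in [13] performs one lower and one upper bounding iteration, on separate discretizations. A reduction divides $\varepsilon^g$ by $r^g>1$. The algorithm stops when the best bounds differ by at most $\varepsilon$ or the solution of (LBD) is SIP-feasible. We also let it stop when (LBD) is infeasible.

**Theorem 4** *Let Assumptions 1 and 2 hold. Suppose that (LBD), (UBD), and (LLP) are solved exactly, and that the lexicographically smallest minimizer is chosen in (LBD) and (UBD).*

*(a) Let $0<\gamma\le\sigma$. For any rule for choosing $\varepsilon^g$, the expected number of points added by the upper bounding procedure while $\varepsilon^g\ge\gamma$ is at most $CK(\sigma/\gamma)$. This remains true if other procedures add points to the same discretization.*

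*(b) Let the algorithm in [13] start with $\varepsilon^g=\sigma$, and let $I$ be its number of iterations. For every $\omega\in(0,1)$, there is an event $\Omega$ of probability at least $1-\omega$ with*

$$\mathbb E[I\,\mathbf 1_\Omega]\le C\,K(qr^g/\omega)+\frac{\log(q/\omega)}{\log r^g}.$$

*Proof* Order $\mathcal X$ by the value of $f$, with ties broken lexicographically. Use Theorem 1 with $\bar q=\infty$.

(a) At an upper bounding step, put $v=g^*_\ell(\bar x)+\varepsilon^g>\varepsilon^g$. Every $x'$ that strictly precedes $\bar x$ is infeasible in (UBD), so $g^*_\ell(x')>-\varepsilon^g$. The step is thus regular of size $v$, and the claim follows.

(b) In the same way, every lower bounding step is regular of size $g^*_\ell(\bar x)$. Put $\gamma=\omega\sigma/q$ and $\Omega=\{\mu>\gamma\}$. By (11), $\mathbb P(\Omega)\ge1-\omega$. Fix $\ell\in\Omega$ and write $N=N_{\gamma/r^g}(\ell)$.

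If the problem is infeasible, then $\psi_q>\gamma$. All lower bounding steps then have size greater than $\gamma$, so $I\le N+1$.

Otherwise, let $i$ be minimal with $\psi_i\le0$. Then $\psi_i<-\gamma$ and $\psi_{i-1}>\gamma$. A solution of (LBD) in $\mathcal X_{i-1}$ produces a step of size greater than $\gamma$. The lower bound therefore exceeds $t_{i-1}$ after at most $N+1$ iterations.

After $m=\lceil\log(q/\omega)/\log r^g\rceil$ reductions, $\varepsilon^g$ lies in $(\gamma/r^g,\gamma]$. For this restriction, (UBD) is always feasible and has value at most $t_i$. The next reduction thus comes with an upper bound of at most $t_i$. Until then, each iteration is a reduction or a regular step of size greater than $\gamma/r^g$. Hence $I\le N+m+1$, and Theorem 1 completes the proof. □

For fixed $\omega$, the bound in (b) has the same order for all $2\le r^g\le q$. This is consistent with the wide range of acceptable reduction factors reported in [13] and discussed in [6, Sect. 3.4].

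## 5 Generalizations

*Mixed-integer problems.* The host sets are arbitrary compact sets. Integrality of variables or parameters and continuous finite constraints are therefore covered, provided that the solver satisfies Assumption 4. Finite constraints that are included in $\mathcal X$ are not perturbed.

*Multiple constraints.* Suppose that $g_1,\dots,g_{n_g}$ satisfy Assumption 2 with common $g_0$, $\varphi$, and $M$, or Assumption 3 with common $h_2$, $\varphi$, and $M$. By Remark 1, this is the case for smooth constraints. Treat the constraint index as a further parameter and use the same $\ell$ for all constraints. All bounds on iterations and discretization points remain valid and do not depend on $n_g$. One solution of (LLP) then consists of $n_g$ NLPs. This corresponds to the shared restriction favored in [6, Sect. 5].

*Gaussian perturbations.* The expectation bounds of Theorems 2 and 3(a) also hold for $(a,b)\sim\mathcal N(0,\sigma^2I)$. For $m\ge1$, the Gaussian density on $\Lambda_{m\sigma}\setminus\Lambda_{(m-1)\sigma}$ is at most $Cm^{n+1}e^{-(m-1)^2/2}$ times the uniform density on $\Lambda_{m\sigma}$. Apply the theorems with $m\sigma$ and $\max\{M,m\sigma\}$ in place of $\sigma$ and $M$, which does not increase $\kappa$, and sum over $m$.

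## 6 Benchmark problems and lower bounds

Call a finite set $\mathcal Y^D$ an *$\varepsilon$-certificate* if the optimal value of (LBD) is at least $f^*_\ell-\varepsilon$. A lower bound obtained from (RES), or from the oracle problem of [20], is also a lower bound for (LBD) on the same discretization. The algorithms above must therefore construct an $\varepsilon$-certificate to prove $\varepsilon$-optimality. The following bounds apply to every certificate, however it is found.

Let $m\ge1$ and $\kappa=M/\sigma\ge64$. With $x=(z,w)\in\mathbb R^m\times\mathbb R$, consider

$$
\begin{gathered}
\mathcal X=\{(z,w):|z|\le\tfrac12,\ |w|\le\tfrac12\},\qquad\mathcal Y=\{y\in\mathbb R^m:|y|\le\tfrac12\},\\
f(x)=w,\qquad g(x,y)=2\sigma|z|^2-\tfrac M4|z-y|^2-8\sigma w .
\end{gathered}\tag{Q}
$$

This problem fits the assumptions in two ways.

1. Assumption 2 holds with $n=m$, $\varphi(x)=z$, and $h(z,y)=\frac M2z\cdot y-\frac M4|y|^2$.
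2. Assumption 3 holds with $n=m+1$, $\varphi(x)=x$, $h_1=\frac M2z\cdot y-\frac M4|y|^2-8\sigma w$, and $h_2=(\frac M4-2\sigma)|z|^2$, extended from $\mathcal B$ as in Remark 1.

In both cases the right-hand side is $a_z\cdot z+a_ww+b$ with $|a_z|,|a_w|,|b|\le\sigma$. In the first case $a_w=0$.

**Theorem 5** *For every such right-hand side and every $0<\varepsilon\le1/144$, each $\varepsilon$-certificate for (Q) has at least*

$$\frac m2\Big(\frac{\kappa}{144}\Big)^{m/2}\log\frac1{144\varepsilon}$$

*points.*

*Proof* Put

$$\alpha=8\sigma+a_w\in[7\sigma,9\sigma],\qquad z^*=\frac{a_z}{4\sigma},\qquad w^*=-\frac{b+|a_z|^2/(8\sigma)}{\alpha}.$$

Then $|z^*|\le\frac14$, $|w^*|<\frac14$, and

$$g_\ell(x,y)=2\sigma|z-z^*|^2+\alpha(w^*-w)-\tfrac M4|z-y|^2 .$$

The lower-level maximum is attained at $y=z$, so $f^*_\ell=w^*$. Every point $(z,w^*-2\varepsilon)$ with $|z|\le\frac12$ lies in $\mathcal X$ and must be cut off by the certificate. Thus, with $\rho=|z-z^*|$, there is $y\in\mathcal Y^D$ such that

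$$\tfrac M4|z-y|^2<2\sigma(\rho^2+9\varepsilon).\tag{13}$$

On the annulus $3\sqrt\varepsilon\le\rho\le\frac14$, this implies $|z-y|<\theta\rho$ with $\theta=4/\sqrt\kappa\le\frac12$.

Equip the annulus with the measure $\rho^{-m}dz$, divided by the volume of the unit ball in $\mathbb R^m$. Its total mass is $\frac m2\log(1/(144\varepsilon))$. If $|z-y|<\theta\rho$, then $\frac23|y-z^*|<\rho<2|y-z^*|$. The points served by one $y$ therefore lie within distance $2\theta|y-z^*|$ of $y$, and their mass is at most $(2\theta)^m(3/2)^m=(144/\kappa)^{m/2}$. Dividing the total mass by this number gives the claim. □

For (Q) one can take $q=\lceil2/\varepsilon\rceil$. With $m=n$, Theorem 5 shows that the bound $\kappa^{n/2}\log(2q)$ under Assumption 2 is sharp up to a factor depending on $n$, for $\kappa\ge64$ and $\varepsilon\le10^{-3}$. With $m=n-1\ge1$, it shows the same for the leading term $\kappa^{(n-1)/2}\log(2q)$ under Assumption 3.

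Neither the slope of the perturbation nor the curvature bound can be dropped.

**Proposition 1** *Let $0<\varepsilon\le1/144$.*

*(a) Delete the term $2\sigma|z|^2$ from (Q). For every constant right-hand side $b\in[-\sigma,\sigma]$, each $\varepsilon$-certificate has at least $(\kappa/(256\varepsilon))^{m/2}$ points.*

*(b) Replace $|z-y|^2$ in (Q) by $|z-y|^s$ with $1\le s<2$. For every right-hand side as in Theorem 5, each $\varepsilon$-certificate has at least $3^m(\kappa/144)^{m/s}\varepsilon^{-m(1/s-1/2)}$ points.*

*Proof* (a) Here $f^*_\ell=w^*=-b/(8\sigma)$. Cutting off $(z,w^*-2\varepsilon)$ requires $|z-y|<8\sqrt{\varepsilon/\kappa}$. Balls of this radius around the points of the certificate must cover a ball of radius $\frac12$. Comparison of volumes gives the bound.

(b) The optimal value is unchanged, and (13) holds with exponent $s$ on the left. For $\rho\le3\sqrt\varepsilon$, it gives $|z-y|<(144\varepsilon/\kappa)^{1/s}$. Balls of this radius must cover a ball of radius $3\sqrt\varepsilon$, and volumes are compared again. □

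Part (a) includes the unperturbed problem, and shows that a random constant restriction is not enough. In part (b) with $s>1$, the gradient of the constraint is Hölder continuous with exponent $s-1$. Lipschitz continuity of the gradient is thus the threshold for logarithmic complexity on the Hölder scale.

## 7 Conclusions

For SIPs whose constraints have uniformly bounded and Lipschitz continuous gradients in the variables, a population that grows like a power of the inverse tolerance is unstable under random affine perturbation of the right-hand side. The perturbed problem is solved globally, with guaranteed feasibility and approximate subproblem solutions, in an expected number of iterations that is logarithmic in the tolerance. The number of parameters and the regularity of the lower-level program do not enter the bound. For at least two variables and sufficiently small perturbations, its leading term cannot be improved by a better choice of discretization points, apart from a factor depending on the dimension. For fixed dimension and perturbation size, this supports the observation in [6] that the effort is governed by the finite subproblems.

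The constants obtained here grow rapidly with $n$ and are not meant to predict iteration counts. It remains open whether the factor $\log(2\kappa)$ in the term independent of $\varepsilon$ is necessary, and whether the exceptional event in Theorem 4(b) can be removed. A further question is whether the work inside the global NLP solver admits a comparable bound.
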